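# Exactness of the Order of Magnitude Calculus with Repeated Symbols Is $\Pi^1_1$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson's order of magnitude calculus computes the exact set of values of an arithmetic formula over the extended reals $\mathbb{R}(\epsilon)$, provided that no symbol is repeated. This paper shows that, once symbols may be repeated, no effective calculus is sound and complete for equality of these sets. Equality is then $\Pi^1_1$-complete, and so lies outside the arithmetical hierarchy. This holds for formulae with no constants and no subtraction, and even for the question of whether Wilson's own answer is exact. That question is undecidable for every non-zero answer, and its complexity is determined except for signed answers of odd order $n$ with $|n|\ge 3$. In contrast, it is decidable whether two sets of values agree to every finite order in $\epsilon$.

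## 1 Introduction

A calculus for rough quantities should ideally say just what follows from its inputs. The calculus of [Wilson, 95] does so. Its elements stand for sets of rational functions in an infinitesimal $\epsilon$, and Theorem 2(ii) of that paper states that two formulae receive the same answer exactly when they have the same set of possible values. However, a formula may use each symbol only once. It therefore cannot say that two quantities are the same unknown, as is needed when a trial of unknown probability is repeated.

This paper shows that no effective refinement of the calculus can remove the restriction. With repeated symbols, equality of the sets of values is $\Pi^1_1$-complete, that is, as hard as deciding whether a computable tree has no infinite path. Even an oracle for all true sentences of first-order arithmetic would not decide it. The proof uses only Wilson's own operations and orders of magnitude.

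Repetition is known to be costly in interval arithmetic, where two occurrences of each variable make the computation of ranges NP-hard [Lorkowski, 11], although it remains decidable. The closest result for $\mathbb{R}(\epsilon)$ is that of [Denef, 78]: solvability of polynomial equations with coefficients in $\mathbb{Z}[\epsilon]$ is undecidable. That problem is recursively enumerable, and it uses a name for $\epsilon$, which the calculus lacks. In function fields such names can be traded for universal quantifiers [Tyrrell, 19; Anscombe and Fehm, 24], but this produces general $\forall\exists$ sentences. Two further steps are needed here. We encode a system of equations in the set of values of a single formula, and we make the formula inspect an arbitrary real number, which takes the problem beyond arithmetic.

Section 2 reviews the calculus. Section 3 states the main theorem and proves its upper bounds. Section 4 shows how integers and a real number can be read from an extended real, and section 5 uses this to prove the lower bounds. Section 6 applies the result to kappa functions, and section 7 shows that some weaker questions are easier.

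## 2 Extended Reals and Formulae

### 2.1 The Calculus

The extended reals are the field $\mathbb{R}^*=\mathbb{R}(\epsilon)$. If the expansion of a non-zero $r$ at $\epsilon=0$ begins with $\lambda\epsilon^n$, then $r$ has *order* $n$ and the sign of $\lambda$. Zero has order $\infty$. This makes $\mathbb{R}^*$ an ordered field. The *degree* of $r$ is the larger of the degrees of its numerator and denominator in lowest terms.

The calculus $\mathbb{R}^o$ consists of $0$ and the pairs $(+,n)$, $(-,n)$, $(0,n)$ for $n\in\mathbb{Z}$. Each element $a$ has a meaning $a^*\subseteq\mathbb{R}^*$. The set $(\pm,n)^*$ contains the elements of order $n$ with the given sign, $(0,n)^*$ contains those of order at least $n$, and $0^*=\{0\}$.

In a product, signs multiply and orders add. A sum equals the term of smaller order; if the orders agree, it keeps that order, and has the common sign if there is one and sign $0$ otherwise. Negation reverses the sign. The inverse of $(\pm,n)$ is $(\pm,-n)$, and other inverses are undefined.

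We write $\mathcal{O}=(0,0)^*$ for the ring of rational functions with no pole at $0$, and $\mathfrak{m}=(0,1)^*$ for those which vanish at $0$. Note that $\mathcal{O}$ is the set of differences of elements of $(+,0)^*$.

### 2.2 Repeated Symbols

A *formula* is built from symbols using addition, multiplication, negation and inversion. Each symbol carries a *label* in $\mathbb{R}^o$ and may occur any number of times. There are no constants. The *answer* for $\varphi$ is found by evaluating it on the labels in $\mathbb{R}^o$. We consider only formulae whose answer is defined.

An *interpretation* gives each symbol with label $b$ a single value in $b^*$, used at all its occurrences. The *range* $\mathrm{Ran}(\varphi)$ is the set of values of $\varphi$ under all interpretations.

By Theorem 1 of [Wilson, 95], the map $a\mapsto a^*$ takes the operations of $\mathbb{R}^o$ to the elementwise operations on sets. So a formula $\varphi$ with answer $a$ is defined under every interpretation, and $\mathrm{Ran}(\varphi)\subseteq a^*$. We call $\varphi$ *exact* if $\mathrm{Ran}(\varphi)=a^*$. Every formula without repeated symbols is exact.

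For example, let $x$ have label $(+,0)$. Both $x+x$ and $x\times x$ have answer $(+,0)$. The first is exact, but the second misses $1+\epsilon$.

## 3 The Exactness Problem

### 3.1 The Main Result

Recall that $\Sigma^0_1$ is the class of recursively enumerable sets. A set is $\Pi^1_1$ if it is defined by universal quantifiers over reals followed by an arithmetical condition. Hardness refers to computable many-one reductions. Let $\mathrm{Exact}(a)$ be the set of exact formulae with answer $a$. Every formula with answer $0$ is exact, so we leave that case aside.

**Theorem 1**

(i) $\mathrm{Exact}(a)$ is $\Pi^1_1$-complete if $a=(0,n)$ for any $n\in\mathbb{Z}$, or if $a=(\pm,n)$ with $n$ even.

(ii) $\mathrm{Exact}(a)$ is $\Sigma^0_1$-hard if $a=(\pm,n)$ with $n$ odd. It is $\Sigma^0_1$-complete if also $|n|=1$.

(iii) Deciding whether $\mathrm{Ran}(\varphi)=\mathrm{Ran}(\psi)$ is $\Pi^1_1$-complete. It remains so when $\psi$ is a single symbol, $\varphi$ contains no negation, and every label is $(+,0)$ except for that of one symbol, which is $(+,1)$.

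Part (iii) is an incompleteness result for every possible effective calculus, however rich its elements. The equalities derivable in such a calculus form a recursively enumerable set, whereas the true equalities do not form even an arithmetical set. The same applies to statements that two ranges differ.

### 3.2 Facts from Logic

We use the following standard results.

(F1) The ordered field $\mathbb{R}$ has effective quantifier elimination, and its theory is decidable [Tarski, 51].

(F2) From an index for a recursively enumerable set $S\subseteq\mathbb{Z}^j$ one can compute an integer polynomial $P$ such that $\bar\imath\in S$ if and only if $P(\bar\imath,\bar v)=0$ for some integers $\bar v$. In particular, solvability of polynomial equations in integers is $\Sigma^0_1$-complete [Matiyasevich, 93].

(F3) For every $\Pi^1_1$ set $S$ there is a uniformly computable sequence of trees $T_e$, of finite sequences of positive integers, such that $e\in S$ if and only if $T_e$ has no infinite path. Also, some computable tree has infinite paths but no hyperarithmetical one. Both results are Kleene's; see [Rogers, 67, chapter 16].

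### 3.3 The Upper Bounds

Fix a formula $\varphi$ and degree bounds $e,e'$. Consider the statement that $p/q$, where $p,q$ are polynomials of degree at most $e'$, is the value of $\varphi$ under an interpretation whose components have degree at most $e$. Labels impose sign conditions on coefficients, and the equation becomes a polynomial identity on clearing denominators. By (F1), the statement is effectively equivalent to a Boolean combination of integer polynomial inequalities in the coefficients of $p$ and $q$.

Quantifying over $e$, we see that $p/q\in\mathrm{Ran}(\varphi)$ is an arithmetical condition on these coefficients. Hence equality of ranges is $\Pi^1_1$. So is exactness, since $a^*$ is the range of a single symbol.

Now let $\varphi$ have answer $(+,1)$. For $y\in(+,1)^*$, substituting $y$ for $\epsilon$ embeds $\mathbb{R}^*$ in itself and preserves signs and orders. It therefore maps $\mathrm{Ran}(\varphi)$ into itself. So $\varphi$ is exact if and only if $\epsilon\in\mathrm{Ran}(\varphi)$, and a search over $e$ shows that this is $\Sigma^0_1$.

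Finally, negating or inverting a formula with answer $(\pm,n)$ does not affect whether it is exact. This gives the remaining upper bounds. It also shows that the lower bounds need only be proved for $(+,n)$ with $n\ge0$ and for $(0,n)$.

## 4 Reading Numbers from an Extended Real

### 4.1 Expressible Conditions

Call a condition on a tuple $\bar r$ of extended reals *expressible* if, for some integer polynomial $G$, it is equivalent to the existence of a tuple $\bar u$ in $\mathcal{O}$ with $G(\bar r,\bar u)=0$. Expressible conditions are effectively closed under conjunction (use $G_1^2+G_2^2$), disjunction (use $G_1G_2$), and existential quantification over $\mathcal{O}$.

For $r,r'\in\mathcal{O}$, write $r\preceq r'$ if $r(\xi)\le r'(\xi)$ at every real $\xi$ where both are finite. Let $E$ be the elliptic curve $Y^2=X^3+1$. The first two parts of the following lemma are standard devices, as in [Denef, 78].

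**Lemma 1**

The conditions $r\in\mathbb{R}$, $r\preceq r'$ and $r\notin\mathfrak{m}$ are expressible.

*Proof.* If $r\in\mathbb{R}$ then $u^2=r^6+1$ for some real $u$. Conversely, this equation makes $(r^2,u)$ a point of $E$ over $\mathbb{R}(\epsilon)$. As $E$ has genus one, the point is constant, and so is $r$.

Suppose $r\preceq r'$, and write $r'-r=p/q$ with $q(0)\ne0$. The polynomial $pq$ is non-negative on $\mathbb{R}$, so it is a sum of two squares of real polynomials. Dividing by $q^2$ shows that $r'-r$ is a sum of two squares in $\mathcal{O}$. The converse is clear.

Lastly, $r\notin\mathfrak{m}$ if and only if $ru=1$ for some $u\in\mathcal{O}$. ∎

Fix a positive integer $d$. The *test values* are the extended reals

$$t_c=\frac{c\,\epsilon^d}{1+\epsilon^d}\in(+,d)^*,\qquad c\in\mathbb{R},\ c>0.$$

Each condition below has a parameter $t$. It accepts the intended numbers for every $t\in\mathfrak{m}$, and it accepts nothing else when $t$ is a suitable test value. This is enough, because one missing value refutes exactness.

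### 4.2 Integers

We adapt Denef's method of obtaining integers from the endomorphisms of an elliptic curve. An averaging step is needed because $t_c$ need not generate the whole field.

Let $\mathrm{Mult}(t,m)$ be the condition that $m\in\mathbb{R}$ and, for some $u,z\in\mathcal{O}$,

$$(t^3+1)z^2=(mt+t^2u)^3+1. \tag{1}$$

Let $\mathrm{Int}(t,j)$ be the condition that $j-dm\in\{0,1,\dots,3d-1\}$ for some $m$ with $\mathrm{Mult}(t,m)$. Both are expressible.

**Lemma 2**

(i) If $t\in\mathfrak{m}$ and $j\in\mathbb{Z}$ then $\mathrm{Int}(t,j)$.

(ii) If $t$ is a test value and $\mathrm{Int}(t,j)$ then $j\in\mathbb{Z}$.

*Proof.* Let $\omega=dX/Y$ be the invariant differential of $E$. The pullback of $\omega$ along a sum of maps into $E$ is the sum of its pullbacks.

(i) It suffices to prove $\mathrm{Mult}(t,m)$ for every integer $m\equiv1\pmod 3$. Multiplication by $m$ on $E$ has the form $(X,Y)\mapsto(f(X),Yg(X))$ with $f,g\in\mathbb{Q}(X)$. Thus $(X^3+1)g^2=f^3+1$. It pulls $\omega$ back to $m\omega$, so $f'=mg$.

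The point $(0,1)$ is a flex of $E$, so it has order $3$ and is fixed by multiplication by $m$. Hence $f(0)=0$ and $g(0)=1$. It follows that $f=mX+X^2f_1$, where $f_1$ has no pole at $0$. Since $t(0)=0$, the elements $u=f_1(t)$ and $z=g(t)$ lie in $\mathcal{O}$, and they satisfy (1).

(ii) It suffices to show that $\mathrm{Mult}(t,m)$ implies $dm\in\mathbb{Z}$. Put $x=mt+t^2u$. By (1), $z(0)=\pm1$, and we may assume $z(0)=1$. Let $h=x'/(t'z)$, with derivatives taken in $\epsilon$. We have

$$x'/t'=m+2tu+t^2u'/t',$$

where $t$ has order $d$ and $t'$ has order $d-1$. Therefore $h(0)=m$.

Let $\eta^2=t^3+1$. As $E$ has genus one, $\eta\notin\mathbb{C}(\epsilon)$. Let $\Gamma$ be the compact Riemann surface with function field $\mathbb{C}(\epsilon,\eta)$. It has two maps to $E$, namely $\pi=(t,\eta)$ and $\rho=(x,\eta z)$, and $\rho^*\omega=h\,\pi^*\omega$.

The $d$th roots of unity $\zeta$ act on $\Gamma$ by $(\epsilon,\eta)\mapsto(\zeta\epsilon,\eta)$. The fixed field is $\mathbb{C}(\epsilon^d,\eta)=\mathbb{C}(t,\eta)$, so $\pi$ is the quotient map. The sum $\sum_\zeta\rho\circ\zeta$, taken in the group $E$, is invariant under this action. It therefore equals $\tau\circ\pi$ for a holomorphic map $\tau:E\to E$.

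Write $E=\mathbb{C}/\Lambda$ for a lattice $\Lambda$. Then $\tau$ is induced by an affine map, so $\tau^*\omega=\lambda\omega$ for a constant $\lambda$ with $\lambda\Lambda\subseteq\Lambda$. Comparing pullbacks of $\omega$ gives $\lambda=\sum_\zeta h(\zeta\epsilon)$. Setting $\epsilon=0$ gives $\lambda=dm$, which is real. A real multiple of a primitive vector of $\Lambda$ lies in $\Lambda$ only if the multiplier is an integer. So $dm\in\mathbb{Z}$. ∎

### 4.3 The Peak of an Extended Real

We next need a real number which a formula can read from $t$. The leading coefficient will not do, since rescaling $\epsilon$ changes it and leaves every range unchanged. Instead we regard extended reals as functions on the circle $\mathbb{R}\cup\{\infty\}$.

The function $W=t^2/(1+t^2)$ is continuous on this circle and takes values in $[0,1]$. Define the *peak* $\mu(t)$ to be its maximum. If $d$ is even, then $t_c$ maps the circle onto $[0,c]$ and vanishes only at $0$. In that case

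$$\mu(t_c)=\frac{c^2}{1+c^2},$$

so every number in the open unit interval is the peak of a test value.

Let $\mathrm{Peak}(t,s,\gamma)$ be the condition that $s\in\mathcal{O}$, $\gamma\in\mathbb{R}$ and, for some $C\in\mathbb{R}$,

$$0\preceq(1+s^2)^2\,W(\gamma-W)\preceq Cs^2. \tag{2}$$

This is expressible, since $W$ is the element of $\mathcal{O}$ with $W(1+t^2)=t^2$.

**Lemma 3**

(i) For every $t\in\mathfrak{m}$ there is $s\in(+,1)^*$ with $\mathrm{Peak}(t,s,\mu(t))$.

(ii) Let $d$ be even, let $t$ be a test value and let $s\in(+,1)^*$. Then $\mathrm{Peak}(t,s,\gamma)$ implies $\gamma=\mu(t)$.

*Proof.* Write $F=W(\gamma-W)$.

(i) Let $\gamma=\mu(t)$. If $t=0$, take $s=\epsilon$ and $C=0$. Otherwise $W$ attains its maximum at a point $\xi\ne0$ of the circle. Let $s=\epsilon/(1-\epsilon/\xi)$, or $s=\epsilon$ if $\xi=\infty$.

The function $F$ is finite and non-negative on the circle. It vanishes at $0$ and at $\xi$, necessarily with multiplicity at least two. The only poles of $(s+1/s)^2$ are double poles at these two points. So $(s+1/s)^2F$ is continuous on the circle, and is bounded by some $C$. Multiplying by $s^2$ gives (2).

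(ii) By (2) and continuity, $0\le F\le Cs^2/(1+s^2)^2$ on the whole circle. Since $W>0$ away from $0$, the first inequality gives $\gamma\ge\mu(t)$.

The function $s$ has a simple zero at $0$ and changes sign there. Following it round the circle, we find another point $\xi\neq0$ at which it has a zero or a pole. At that point $s^2/(1+s^2)^2$ vanishes, so $F(\xi)=0$. As $W(\xi)>0$, we obtain $\gamma=W(\xi)\le\mu(t)$. ∎

## 5 The Lower Bounds

### 5.1 From Conditions to Ranges

Over the integers, [Putnam, 60] turns solution sets of equations into sets of positive values of polynomials, using the fact that a non-zero square is at least $1$. That is unavailable in a field. We use instead a counting argument of the kind which proves the Mason–Stothers theorem [Mason, 84].

**Lemma 4**

Let $y\in\mathbb{R}^*$ have degree $d$ and a simple pole on the Riemann sphere, and let $k=10d+1$. If $w,z\in\mathbb{R}^*$ satisfy $w+w^2z^k=y$, then $z=0$ and $w=y$.

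*Proof.* Suppose $z\ne0$. Clearly $w\ne0$. With $A=w/y$, the equation becomes

$$z^k=\frac{1-A}{A^2y}. \tag{3}$$

Let $D$ be the degree of $A$. We claim that $D\le4d$, and may assume $D>0$. By the Riemann–Hurwitz formula, $A$ takes a value in $\{0,1,\infty\}$ at no fewer than $3D-(2D-2)=D+2$ distinct points of the sphere. At most $2d$ of these are zeros or poles of $y$.

Consider any other such point, and let $e$ be the multiplicity with which $A$ takes its value there. The right side of (3) has a pole of multiplicity $2e$ if the value is $0$, and a zero of multiplicity $e$ otherwise. Since $k$ is odd, $k$ divides $e$. So there are at most $3D/k\le D/2$ such points. Thus $D+2\le2d+D/2$, which proves the claim.

Now (3) gives $k\deg z\le2D+d\le9d<k$. Hence $z$ is a non-zero constant. Every pole of $w+w^2z^k$ then has even multiplicity, contrary to the assumption on $y$. ∎

For each answer $a$ under consideration we now fix $b$ and $d$ as follows.

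| $a$ | $b$ | $d$ |
|---|---|---|
| $(+,0)$ | $1$ | $2$ |
| $(+,n)$, $n>0$ | $0$ | $n$ |
| $(0,n)$ | $0$ | a positive even integer $\ge n$ |

In each case $b+t_c$ belongs to $a^*$, has degree $d$, and has simple poles at the roots of $1+\epsilon^d$.

**Proposition 1**

Let $a,b,d$ be as in the table. From a polynomial expressing a condition $\Psi(t,s)$ one can compute a formula $\varphi$ with answer $a$ such that

(i) if $y\in a^*$ and $\Psi(y-b,s)$ holds for some $s\in(+,1)^*$, then $y\in\mathrm{Ran}(\varphi)$;

(ii) if $b+t_c\in\mathrm{Ran}(\varphi)$, then $\Psi(t_c,s)$ holds for some $s\in(+,1)^*$.

The symbols of $\varphi$ are $w$ with label $a$, $s$ with label $(+,1)$, and others with label $(+,0)$. If $a=(+,n)$, then $\varphi$ is a quotient of polynomials with non-negative integer coefficients, written without negation.

*Proof.* Replace each auxiliary unknown ranging over $\mathcal{O}$ by a difference of two unknowns ranging over $(+,0)^*$. This gives an integer polynomial $G$ such that $\Psi(w-b,s)$ holds exactly when $G(w,s,\bar u)=0$ for some tuple $\bar u$ in $(+,0)^*$. Label the symbols as stated. To write integer coefficients, take a further symbol $u_0$ with label $(+,0)$. A sum of $N\geq1$ copies of $u_0\times u_0^{-1}$ has answer $(+,0)$ and constant value $N$. Let $k=10d+1$.

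Suppose $a=(0,n)$. Put $z=s^NG$ and $\varphi=w+w^2z^k$. We can compute $N$ so large that the answer for the second term has order greater than $n$. Then $\varphi$ has answer $a$.

Suppose $a=(+,n)$ with $n\ge0$. Put $H=N(1+w+s+\sum_i u_i)^D$, summing over the components of $\bar u$. Here $D>\deg G$, and $N$ exceeds the absolute value of every coefficient of $wG^k$. Every monomial of $wG^k$ occurs in $H^k$ with coefficient at least $N$. So $H^k+wG^k$ and $H^k$ have non-negative coefficients and positive constant terms. Written as sums of monomials, both have answer $(+,0)$. The formula

$$\varphi=w\times(H^k+wG^k)\times(H^k)^{-1},$$

with these polynomials so written, has answer $a$ and no negation. Its value is $w+w^2z^k$, where $z=G/H$.

In both cases $z=0$ if and only if $G=0$. For (i), take $w=y$ and choose $s,\bar u$ with $G=0$. For (ii), Lemma 4 shows that an interpretation with value $b+t_c$ has $G=0$ and $w=b+t_c$. ∎

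### 5.2 Encoding Trees

We use the usual coding of paths by continued fractions. For a non-empty sequence $\sigma=(\sigma_1,\dots,\sigma_q)$ of positive integers, let $I_\sigma$ be the closed interval with endpoints $[0;\sigma_1,\dots,\sigma_q]$ and $[0;\sigma_1,\dots,\sigma_q+1]$. Its irrational points are exactly those whose continued fraction begins $[0;\sigma_1,\dots,\sigma_q,\dots]$.

Given a computable tree $T$, let $\mathcal{I}_T$ consist of the intervals $I_\sigma$ with $\sigma\notin T$, together with the one-point intervals at all rationals in $[0,1]$. Let $S_T$ be their union. Then $[0,1]\setminus S_T$ consists of the irrationals whose partial quotients form an infinite path of $T$.

By (F2) we can compute a polynomial $P_T(i,j,l,\bar v)$ which, for integers $i,j,l$, has an integer zero $\bar v$ exactly when $l>0$ and $[i/l,j/l]\in\mathcal{I}_T$. Let $\Psi_T(t,s)$ say that either $t\notin\mathfrak{m}$, or there are $\gamma,i,j,l,\bar v$ in $\mathcal{O}$ such that

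(a) $\mathrm{Peak}(t,s,\gamma)$;

(b) $\mathrm{Int}(t,\cdot)$ holds for $i,j,l$ and each component of $\bar v$;

(c) $P_T(i,j,l,\bar v)=0$ and $i\preceq l\gamma\preceq j$.

This condition is expressible. Let $\varphi_T$ be the formula which Proposition 1 produces from it.

**Proposition 2**

Let $a,b,d$ be as in the table, with $d$ even.

(i) If $y\in a^*$ and $\mu(y-b)\in S_T$, then $y\in\mathrm{Ran}(\varphi_T)$.

(ii) If $b+t_c\in\mathrm{Ran}(\varphi_T)$, then $\mu(t_c)\in S_T$.

*Proof.* (i) Put $t=y-b$. If $t\notin\mathfrak{m}$, then $\Psi_T(t,\epsilon)$ holds. Otherwise take $\gamma=\mu(t)$, and take $s$ from Lemma 3(i). Choose an interval of $\mathcal{I}_T$ containing $\gamma$, and a corresponding integer zero of $P_T$. Then (a) and (c) hold, and (b) holds by Lemma 2(i). In either case Proposition 1(i) applies.

(ii) By Proposition 1(ii), $\Psi_T(t_c,s)$ holds for some $s\in(+,1)^*$. Since $t_c\in\mathfrak{m}$, we have (a), (b) and (c). Lemma 3(ii) gives $\gamma=\mu(t_c)$, and Lemma 2(ii) shows that $i,j,l,\bar v$ are integers. By (c), $\gamma$ lies in an interval of $\mathcal{I}_T$. ∎

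### 5.3 Proof of Theorem 1

By section 3.3, it remains to prove hardness for the answers in the table.

In part (i), $d$ is even. If $T$ has no infinite path, then $S_T=[0,1]$, and $\varphi_T$ is exact by Proposition 2(i). If $T$ has an infinite path, then $S_T$ omits some $\gamma$ with $0<\gamma<1$. Choose $c$ with $\mu(t_c)=\gamma$. By Proposition 2(ii), the element $b+t_c$ of $a^*$ is missing from the range. So $\varphi_T$ is exact if and only if $T$ has no infinite path, and (F3) gives $\Pi^1_1$-hardness.

For part (ii), let $a=(+,n)$ with $n$ odd and positive, so that $a^*\subseteq\mathfrak{m}$. Given an integer polynomial $P$, let $\Psi(t,s)$ say that $P$ has a zero all of whose components satisfy $\mathrm{Int}(t,\cdot)$. Apply Proposition 1. If $P$ has an integer zero, the resulting formula is exact, by Lemma 2(i). If not, its range contains no test value, by Lemma 2(ii). Now (F2) gives $\Sigma^0_1$-hardness.

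Part (iii) follows from the case $a=(+,0)$ of part (i), on taking $\psi$ to be a single symbol with label $(+,0)$. ∎

### 5.4 A Formula with No Computable Counterexample

One might hope that an inexact answer could always be exposed by exhibiting a missing value. This too fails.

**Corollary**

There is an inexact formula, with answer $(+,0)$ and no negation, whose range contains every element of $(+,0)^*$ that can be written with computable, or even hyperarithmetical, coefficients.

*Proof.* By (F3), choose a computable tree $T$ with infinite paths but no hyperarithmetical one. Take $a=(+,0)$. Then $\varphi_T$ is inexact.

Let $y\in(+,0)^*$ have hyperarithmetical coefficients. The number $\mu(y-1)$ is definable from them in the ordered field $\mathbb{R}$. By (F1) it is algebraic over the field they generate, and so is hyperarithmetical. Either it is rational, or its continued fraction is hyperarithmetical and hence not a path of $T$. Thus $\mu(y-1)\in S_T$, and Proposition 2(i) gives $y\in\mathrm{Ran}(\varphi_T)$. ∎

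## 6 Kappa Functions and Repeated Trials

In Wilson's semantics, the kappa value of an event is the order of its extended probability. Since our formulae need no negation, they can be realised as odds in a simple experiment.

A *coin problem* specifies finitely many coins of unknown extended real bias, a number of independent tosses for each, and two disjoint events $A,B$ of kappa value $0$. For one coin, heads has kappa value $1$. For each of the others, both faces have kappa value $0$. The calculus reports that $\mathrm{P}(A)/\mathrm{P}(B)$ lies in $(+,0)^*$.

**Theorem 2**

It is $\Pi^1_1$-complete to decide, given a coin problem, whether $\mathrm{P}(A)/\mathrm{P}(B)$ takes every value in $(+,0)^*$ as the biases vary.

*Proof.* Describe a coin with bias $p_i$ by its odds $x_i=p_i/(1-p_i)$. The kappa values say exactly that one $x_i$ lies in $(+,1)^*$ and the rest lie in $(+,0)^*$. The ratio $\mathrm{P}(A)/\mathrm{P}(B)$ is a formula in the odds, so the problem is $\Pi^1_1$.

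For hardness, take $a=(+,0)$ and write $\varphi_T=F_1/F_2$ as in Proposition 1, in symbols $x_1,\dots,x_q$. Both polynomials take their values in $(+,0)^*$. List the monomials of $F_1$ and then those of $F_2$, repeating each according to its coefficient. Let the list have length $M$, and let $L$ bound the degrees.

Toss each of coins $1,\dots,q$ exactly $L$ times. Toss a further coin $0$, with odds in $(+,0)^*$, exactly $M$ times. To the $j$th monomial $\prod_i x_i^{e_i}$ associate the outcome in which coin $i$ shows heads on just its first $e_i$ tosses, and coin $0$ shows heads on just its $j$th toss. These outcomes are distinct. The probability of each is its monomial multiplied by the common factor

$$x_0(1-p_0)^M\prod_{i=1}^q(1-p_i)^L\in(+,0)^*.$$

Let $A$ and $B$ consist of the outcomes for $F_1$ and $F_2$ respectively. Both have kappa value $0$, and $\mathrm{P}(A)/\mathrm{P}(B)=\varphi_T$. ∎

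The coding of monomials by outcomes is familiar from the simulation of one coin by another, for example in [Mossel and Peres, 05].

## 7 Easier Questions

### 7.1 No Infinitesimal Symbol

The one infinitesimal symbol in Theorem 1(iii) cannot be dispensed with.

**Proposition 3**

For formulae whose labels and answer are all $(+,0)$, exactness is arithmetical, and in fact $\Pi^0_2$.

*Proof.* Let $U_e$ be the set of real $c>0$ such that $c+\epsilon$ is the value of $\varphi$ under an interpretation with components of degree at most $e$.

If $y\in(+,0)^*$ and $y(0)=c$, then substituting $y-c$ for $\epsilon$ is a ring homomorphism $\mathcal{O}\to\mathcal{O}$ which maps $(+,0)^*$ into itself. It commutes with $\varphi$, since every subformula has an answer of order $0$, so that only units of $\mathcal{O}$ are inverted. Hence $\varphi$ is exact if and only if the sets $U_e$ cover the positive reals.

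Each $U_e$ is open, as we see by substituting $\epsilon+\delta$ for $\epsilon$, with $\delta$ a small real. The sets increase with $e$. By compactness, they cover the positive reals if and only if for every positive integer $N$ there is an $e$ with $[1/N,N]\subseteq U_e$. This inclusion is decidable by (F1). ∎

### 7.2 Agreement to Every Finite Order

Say that two sets of extended reals *agree to every finite order* if, for each element $y$ of either set and each integer $N$, the other set has an element $y'$ such that $y-y'$ has order at least $N$.

**Proposition 4**

It is decidable whether the ranges of two formulae agree to every finite order.

*Proof.* The first-order theory of the valued field $\mathbb{L}=\mathbb{R}((\epsilon))$ of formal Laurent series, with a name for $\epsilon$, is decidable [Ax and Kochen, 66; Ershov, 65]. Interpret the labels in $\mathbb{L}$ by sign and order as before. Their meanings are definable, since $(+,0)$ denotes the squares of units of the valuation ring $\mathbb{R}[[\epsilon]]$.

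The rules of the calculus remain sound in $\mathbb{L}$. So a formula is defined under every interpretation in $\mathbb{L}$, and is continuous in the $\epsilon$-adic topology. By truncating series we see that its range over $\mathbb{R}^*$ is dense in its range over $\mathbb{L}$. Hence two ranges agree to every finite order exactly when the corresponding ranges over $\mathbb{L}$ have the same closure. This is a first-order sentence about $\mathbb{L}$. ∎

## 8 Discussion

These results mark out how far Wilson's completeness theorem for equalities can be extended to repeated symbols. With his semantics, no effective calculus achieves it. An effective test does exist if ranges are compared only to every finite order. The proof of Proposition 4 also shows that exact equality becomes decidable if formal Laurent series replace rational functions.

The lower bound depends on both parts of the definition of $\mathbb{R}^*$. Because extended reals are rational functions, their behaviour near $\epsilon=0$ determines a global quantity such as the peak. Because their coefficients are arbitrary reals, the peak can encode any path of a tree. With rational coefficients, as in [Marinescu and Wilson, 11], ranges are recursively enumerable and their equality is at most $\Pi^0_2$.

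Theorem 1 leaves one gap. For signed answers of odd order $n$ with $|n|\ge3$, we know only that exactness is $\Sigma^0_1$-hard and belongs to $\Pi^1_1$. The peak argument fails there because every test value has a real pole, and so has peak $1$. We have also not tried to minimise the number of repetitions, and our results do not address strict inequalities, the subject of Wilson's Theorem 2(iii). It would be interesting to know whether exactness is decidable when each symbol occurs at most twice.
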